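# Exact Voltage Regulation and Mean Current Sharing on an Unmeasured DC Bus Without Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge 2$ voltage sources that feed one DC bus through lines of unknown resistance and inductance. The load is an unknown constant current in parallel with an unknown positive conductance, and all parameters lie in a known but arbitrary compact set. Each source measures only its own current. We construct a time-invariant controller in which pairs of sources inject tones of arbitrarily small amplitude at preassigned frequencies. If the adaptation is slow enough, the tones lock in antiphase from almost every initial state, so that they circulate between the sources and vanish at the bus. The bus voltage then converges exponentially to its reference, the mean currents converge to the prescribed shares, and each source identifies its line. We also prove that, without a bus sensor, persistent current ripple is necessary for robustness to actuator errors. Our controller attains the resulting bound up to a constant factor, for small errors near its steady state. A variant achieves local regulation for open-loop stable networks with constant power loads.

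## I. Introduction

### A. Motivation

In a series-hybrid-electric aircraft, several converters supply the propulsion unit through cables that meet at a DC bus. The bus voltage must be held at its reference, and the load must be divided in prescribed proportions. Both tasks are difficult because the cable resistances are uncertain and the bus lies at the far end of every cable.

There are two standard solutions [2]. Droop control is local, but it leaves errors in the voltage and in the sharing. Secondary control removes these errors, but it needs measurements and data links that can fail or introduce delay. This paper asks whether exact operation really requires them.

### B. Literature Review

Consensus-based controllers for current sharing and average voltage regulation are developed in [3], [4]. Our starting point is the work of Syed, Machado, Würfel, Hanli and Schiffer [1], who regulate a single unactuated bus with unknown lines. They prove local convergence and identify the line resistances. Their controller needs the bus voltage at every source, and neighbors exchange two further signals. Bahrami [5] obtains large-signal convergence for parallel converters, again from measurements of the bus voltage and the total current.

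Several communication-free techniques are known, and we use ideas from each.

- Line resistances can be estimated online and then compensated [6], [7]. In virtual remote sensing [8], a single supply dithers its current to estimate the cable drop, which gives approximate regulation.
- The frequency of a small superimposed signal can encode a source's current [9], [10]. Peyghami and coauthors [11], [12] developed this into a frequency droop that shares current accurately. This is the closest earlier work on sharing.
- Oscillators coupled through the circuit can interleave the switching ripple of parallel converters [13].

To our knowledge, neither these works nor others prove exact regulation of an unmeasured bus together with exact sharing when the lines are unknown.

Our construction was suggested by a feature of the closed loop in [1]. In the notation of that paper, take $T_\varphi=W$, as in its experiments, and set $z_\tau=0$, $V_{\rm dc}=V^*_{\rm dc}$, $\hat r_\tau=r_\tau$ and $\eta_\tau=l_\tau-T_\varphi\mathbf 1$. The remaining states can then oscillate without damping, and current circulates between the sources while the bus voltage stays constant. The local analysis in [1] excludes these solutions. We create such currents on purpose and use them in place of the sensor and the links.

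### C. Contributions

- **A limitation of every controller without a bus sensor.** If the relative current ripple is $\mu$, the gain from actuator error to voltage error is at least $1/\mu$ on some arbitrarily close plant (Proposition 1).
- **Exact regulation from local measurements.** For the model of [1], with known parameter bounds and slow adaptation, we obtain almost global exponential convergence. The bus voltage and the mean currents are exact, and the local disturbance gain has the optimal order $1/\mu$ (Theorem 1).
- **Two extensions.** With decaying tones, both objectives of [1] hold as stated there, without an exponential rate (Corollary 1). For nonlinear loads on an open-loop stable network, a variant is locally exponentially stable (Theorem 2).

### D. Organization of the Paper

Section II describes the system. Section III gives the model, the objectives and the lower bound. Section IV presents the controller and the main theorem, Section V the extensions, and Section VI the conclusions.

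### E. Notation

The imaginary unit is $\mathrm j$, the Euclidean norm is $|\cdot|$, and $\operatorname{sat}_M$ clips its argument to $[-M,M]$. All quantities are in per unit. Differential inequalities hold almost everywhere.

The letters $c$ and $r$ denote large and small positive constants, which may change between formulas. They and the constants in $O(\cdot)$ may depend on the parameter set and the fixed design data. They do not depend on the actual plant or on the tuning parameters $a$ and $\kappa$ introduced below.

## II. System Setup

We study one lane of the propulsion system in [1]. Each distributed generation unit (DGU) is an ideal controllable voltage source, connected by a resistive-inductive line to a bus with a capacitor and a load.

The bus has no sensor, and the DGUs have no data links and no common phase reference. Before operation they agree on design constants, including a table of frequencies. Afterwards they interact only through the circuit.

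## III. Model, Objectives and Solution Approach

### A. Model

For $i=1,\dots,n$, with $n\ge2$, the dynamics are

$$
L_i\dot I_i=u_i+d_i-R_iI_i-V,\qquad C\dot V=\sum_i I_i-I_L(V),\tag{1}
$$

where $u_i$ is the commanded voltage and $d_i(t)$ is a bounded measurable actuator error.

**Assumption 1.**

1. DGU $i$ measures only $I_i$.
2. The load is $I_L(V)=I_\ell+YV$.
3. The vector $p=(L_1,\dots,L_n,R_1,\dots,R_n,C,Y,I_\ell)$ is constant and unknown, and it belongs to a known compact set $\mathcal P\subset\mathbb R_{>0}^{2n+3}$.

The set $\mathcal P$ may be arbitrarily large. The local result in [1] needs bounds only on the inductances, whereas we need bounds on all parameters.

### B. Objectives

Given a reference $V^*>0$ and weights $w_i>0$, put

$$
\Sigma_w=\sum_i\frac1{w_i},\qquad \alpha=\frac{I_L(V^*)}{\Sigma_w},\qquad \bar I_i=\frac{\alpha}{w_i}.
$$

The DGUs do not know $\alpha$.

**Objective 1 (Voltage regulation).** $V(t)\to V^*$.

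**Objective 2 (Mean current sharing).** $I_i(t)-\bar I_i$ converges to a zero-mean signal whose amplitude can be prescribed to be arbitrarily small.

In [1], the second objective is $I_i\to\bar I_i$. The next result explains why we allow a ripple.

### C. Solution Approach

**Proposition 1.** *Take any causal controller, possibly centralized, whose only measurement is $I$. Consider a solution of (1) with the load in Assumption 1, with $d=0$ and $V\to V^*$. Let*

$$
\mu=\max_i\limsup_{t\to\infty}\frac{|I_i-\bar I_i|}{\bar I_i}<\infty .
$$

*For each $\Delta>0$, there are a plant and an initial state within $O(\Delta)$ of the original ones, and a disturbance with $\limsup_t\max_i|d_i|=\mu\Delta$, for which the bus voltage tends to $V^*-\Delta$. If $I\equiv\bar I$, this disturbance is zero.*

*Proof.* Replace $R_i$ by $R_i+\Delta/\bar I_i$, $I_\ell$ by $I_\ell+Y\Delta$, and $V$ by $V-\Delta$. Set $d_i=\Delta(I_i-\bar I_i)/\bar I_i$. Both equations in (1) then hold with the same $u$ and $I$. The controller receives the same data and therefore produces the same $u$. ∎

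Thus no equilibrium can regulate the bus robustly. If the currents merely converge, a vanishing disturbance can still cause a permanent offset. For a single source, $V\equiv V^*$ forces a constant current. With two sources, the currents can oscillate while their sum remains constant.

We exploit this as follows. A DGU adds a tone to its current and reads the resistance that it sees at that frequency. The reading is biased by the ripple on the bus. If a second DGU injects the same tone in antiphase, the ripple disappears and both readings are exact.

To find this phase, each DGU raises its tone frequency with its own estimate of the bus voltage. The true voltage is common to both, so the difference between the estimates comes from the phase error and drives that error to zero. Finally, a weak frequency droop turns any sharing error into a small phase error, which enters the estimates as a consensus term.

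## IV. A Decentralized Control Law for Current Sharing and Voltage Regulation

### A. Proposed Control Law

Choose a connected simple graph $\mathcal G$ on the DGUs, with edge set $\mathcal E$. Let $\mathcal E_i$ be the set of edges at $i$, and let $n_i=|\mathcal E_i|$. The graph only specifies which pairs share a tone. Assign distinct frequencies $\omega_k>0$ to the edges, and fix any $\gamma>0$.

Choose $0<x_-<\alpha_-\le\alpha_+<x_+$ such that $\alpha\in[\alpha_-,\alpha_+]$ for all $p\in\mathcal P$. Put

$$
M=1+3\Sigma_wx_+\big/\min_{\mathcal P}Y .
$$

Let $B$ be a nondecreasing Lipschitz function that vanishes on $[\alpha_-,\alpha_+]$, equals $-2M$ on $(-\infty,x_-]$, and equals $2M$ on $[x_+,\infty)$. The tuning parameters are the tone amplitude $a\in(0,1]$ and a small gain $\kappa>0$. We write $\varepsilon=\kappa^2a$.

DGU $i$ has states $x_i,v_i\in\mathbb R$, states $\zeta_{ik}\in\mathbb C$ for all $k\in\mathcal E$, and angles $\theta_{ik}$ for $k\in\mathcal E_i$. Its mean current reference and tracking error are

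$$
\varphi_i=\frac{x_i}{w_i},\qquad z_i=I_i-\varphi_i-a\sum_{k\in\mathcal E_i}\cos\theta_{ik}.
$$

The inner loop is an integral and resonant current controller:

$$
u_i=v_i+\sum_{k\in\mathcal E}\operatorname{Re}\zeta_{ik},\qquad
\dot v_i=-\gamma z_i,\qquad
\dot\zeta_{ik}=\mathrm j\Omega_{ik}\zeta_{ik}-\gamma z_i .\tag{2}
$$

For $k\in\mathcal E_i$, the estimates of the line and of the voltage error are defined by

$$
\hat R_{ik}+\mathrm j\Omega_{ik}\hat L_{ik}=a^{-1}\zeta_{ik}e^{-\mathrm j\theta_{ik}},\qquad
\hat e_{ik}=\operatorname{sat}_M\big(v_i-\hat R_{ik}\varphi_i-V^*\big).\tag{3}
$$

For $k\notin\mathcal E_i$, set $\hat e_{ik}=0$. The outer loop is

$$
\begin{aligned}
\Omega_{ik}&=\omega_k+\varepsilon(\hat e_{ik}-\kappa x_i+f_{ik}), & \dot\theta_{ik}&=\Omega_{ik},\\
h_i&=\frac1{n_i}\sum_{k\in\mathcal E_i}\hat e_{ik}+B(x_i), & \dot x_i&=-\varepsilon\kappa h_i .
\end{aligned}\tag{4}
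$$

Here $f_{ik}(t)$ is a bounded measurable error of the local oscillator and is nominally zero. The estimate $\hat L_{ik}$ is not used for feedback. We measure the total disturbance by

$$
\delta(t)=|d(t)|/a+|f(t)| .
$$

### B. Closed-loop Dynamics

Put $\bar\omega_k=\omega_k-\varepsilon\kappa\alpha$, and take $\kappa$ small enough that this shift is at most $\frac12\min_k\omega_k$. Then

$$
\Omega_{ik}=\bar\omega_k+\varepsilon\nu_{ik},\qquad \nu_{ik}=\hat e_{ik}-\kappa(x_i-\alpha)+f_{ik}.
$$

Write the bus impedance at this frequency as

$$
Z_k=(Y+\mathrm j\bar\omega_kC)^{-1}=\rho_k-\mathrm jX_k .
$$

Note that $X_k\ge r$. For $k=\{i,l\}$, define the phase error and the bus ripple phasor by

$$
\psi_{ik}=\theta_{lk}-\theta_{ik}-\pi,\qquad V_k=aZ_ke^{\mathrm j\theta_{ik}}\big(1-e^{\mathrm j\psi_{ik}}\big).
$$

Then $\psi_{lk}=-\psi_{ik}$ modulo $2\pi$, and $V_k$ is the same for both ends. We write $\psi_k=\psi_{ik}$ when $i<l$. Also put

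$$
m=\frac1{\Sigma_w}\sum_i\frac{x_i}{w_i}-\alpha,\qquad e_0=\frac{\Sigma_w}{Y}\,m .
$$

Let $y=(I,V,v,\zeta)$, and define $y^0(x,\theta)$ by

$$
\begin{aligned}
I_i^0&=\varphi_i+a\sum_{k\in\mathcal E_i}\cos\theta_{ik}, &
V^0&=V^*+e_0+\sum_k\operatorname{Re}V_k,\\
v_i^0&=V^*+e_0+R_i\varphi_i, &
\zeta_{ik}^0&=V_k+a(R_i+\mathrm j\bar\omega_kL_i)e^{\mathrm j\theta_{ik}} .
\end{aligned}\tag{5}
$$

For $k\notin\mathcal E_i$, take $\zeta^0_{ik}=V_k$ instead. Substitution shows that $y^0$ solves (1) and (2) exactly when $x$ is frozen, $d=0$ and $\nu=0$.

We use the scaled error $\chi=(y-y^0)/a$. A prime denotes differentiation with respect to the slow time $\tau=\varepsilon t$.

**Proposition 2.** *There are a norm $\xi=\|\chi\|$, uniformly equivalent to $|\chi|$, and a constant $\delta_0\in(0,1]$ with the following property. If $\kappa$ is small and $\delta(t)\le\delta_0\kappa$ for all $t$, then every solution exists for all $t\ge0$ and enters the forward invariant set*

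$$
\mathcal D=\{x\in[x_-,x_+]^n,\ \xi\le\kappa\}.
$$

*On $\mathcal D$ the saturations are inactive, and for $k=\{i,l\}$ with $i<l$,*

$$
\dot\chi=A\chi+\varepsilon N(\nu)\chi+\varepsilon G(\theta)\nu+\kappa^3Hh+Ed/a,\tag{6}
$$

$$
\hat e_{ik}=e_0+\varphi_i\big[X_k\sin\psi_{ik}-\rho_k(1-\cos\psi_{ik})\big]+\lambda_{ik}(x,\theta)\chi,\tag{7}
$$

$$
\psi_k'=F_k(\psi_k,x)+\kappa(x_i-x_l)+(\lambda_{lk}-\lambda_{ik})\chi+f_{lk}-f_{ik}.\tag{8}
$$

*Equation (7) also holds with $i$ and $l$ exchanged. The matrix $A$ is Hurwitz, $N$ is linear, and $H$ and $E$ are constant. The functions $G$ and $\lambda_{ik}$ are uniformly bounded together with their derivatives. Finally,*

$$
F_k=-P_k\sin\psi_k+Q_k(1-\cos\psi_k),\quad P_k=X_k(\varphi_i+\varphi_l)\ge r,\quad Q_k=\rho_k(\varphi_i-\varphi_l).
$$

*Proof.* Since $|\hat e_{ik}|\le M$, the choice of $B$ brings each $x_i$ into $[x_-,x_+]$ in finite time and keeps it there. The equation for $y$ is then affine with bounded coefficients, so solutions are forward complete.

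Let $A$ be the matrix of the homogeneous part of (1) and (2), with $\Omega_{ik}=\bar\omega_k$. Along this linear system, the energy

$$
\frac12\sum_iL_iI_i^2+\frac12CV^2+\frac1{2\gamma}\sum_i\Big(v_i^2+\sum_k|\zeta_{ik}|^2\Big)
$$

has derivative $-\sum_iR_iI_i^2-YV^2$. If $I$ and $V$ vanish identically, so does $v_i+\sum_k\operatorname{Re}\zeta_{ik}$. This is a constant plus sinusoids of distinct positive frequencies, so $v=0$ and $\zeta=0$. By LaSalle's principle, $A$ is Hurwitz.

Set $\|\chi\|^2=\chi^\top\Pi\chi$, where $A^\top\Pi+\Pi A$ is minus the identity and complex entries are split into real pairs. The bounds on $\Pi$ are uniform, because $A$ ranges over a compact set of Hurwitz matrices.

Let $N(\nu)$ multiply $\zeta_{ik}$ by $\mathrm j\nu_{ik}$ and annihilate the other components. Subtracting the derivative of $y^0$ from that of $y$ gives (6), with

$$
G(\theta)\nu=\frac1a\Big(N(\nu)y^0-\sum_i\sum_{k\in\mathcal E_i}\nu_{ik}\,\partial_{\theta_{ik}}y^0\Big),\qquad H=\partial_xy^0 .
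$$

Both $\zeta^0$ and $\partial_\theta y^0$ carry a factor $a$, so $G$ is uniformly bounded. Equation (6) holds whenever $x\in[x_-,x_+]^n$, and there $\nu$ and $h$ are bounded. Since $\varepsilon\le\kappa^2$, for small $\kappa$ we obtain

$$
\dot\xi\le-r\xi+c\kappa^2(|\nu|+|h|)+c\delta .\tag{9}
$$

For small $\kappa$ and $\delta_0$, the right side is at most $-r\kappa/2$ whenever $\xi\ge\kappa$. This proves the claims about $\mathcal D$.

Substituting (5) into (3) gives

$$
\hat R_{ik}=R_i+\rho_k(1-\cos\psi_{ik})-X_k\sin\psi_{ik}+\operatorname{Re}\big(\chi_{\zeta_{ik}}e^{-\mathrm j\theta_{ik}}\big).
$$

Hence the argument of the saturation is the right side of (7). Since $|Z_k|\le1/Y$, its magnitude is at most $3\Sigma_wx_+/Y+c\kappa<M$. Finally, $\psi_k'=\nu_{lk}-\nu_{ik}$, and $e_0$ cancels in this difference. This gives (8). ∎

The cancellation of $e_0$ is the central point. It allows the tones to lock even while the bus voltage and the current sharing are still far from correct.

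### C. Steady-State and Locking Analysis

**Proposition 3.** *If $\delta\equiv0$, the torus $\mathcal T=\{\chi=0,\ \psi=0,\ x=\alpha\mathbf 1\}$ is invariant. On it,*

$$
V\equiv V^*,\qquad I_i=\bar I_i+a\sum_{k\in\mathcal E_i}\cos\theta_{ik},\qquad \dot\theta_{ik}=\bar\omega_k,\qquad \hat R_{ik}=R_i,\qquad \hat L_{ik}=L_i .
$$

*Proof.* On $\mathcal T$ we have $e_0=0$ and $V_k=0$. Thus $\hat e=0$ by (7), and $\nu=0$ and $h=0$. Equations (4), (6) and (8) give invariance, and (3) and (5) give the stated values. ∎

**Proposition 4.** *There is a constant $c_*$ such that, for small $\kappa$, the set*

$$
\mathcal L=\mathcal D\cap\{|\psi_k|\le c_*\kappa\ \text{for all }k\}
$$

*is forward invariant whenever $\delta\le\delta_0\kappa$. If $\delta\equiv0$, the solution enters $\mathcal L$ from Lebesgue-almost every initial state.*

*Proof.* **Step 1: each phase either locks or stays near a repelling value.** Put $\psi_k^u(x)=2\operatorname{arccot}(Q_k/P_k)$. This function is smooth and takes values in a compact subinterval of $(0,2\pi)$. We have

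$$
F_k=2\sqrt{P_k^2+Q_k^2}\,\sin\frac{\psi_k}2\,\sin\frac{\psi_k-\psi_k^u}2 .
$$

Hence $F_k<0$ on $(0,\psi_k^u)$ and $F_k>0$ on $(\psi_k^u,2\pi)$. Its slopes at $0$ and $\psi_k^u$ are $-P_k$ and $P_k$, and

$$
|F_k|\ge r\operatorname{dist}(\psi_k,\{0,\psi_k^u\})
$$

on the circle.

On $\mathcal D$, we have $\psi_k'=F_k+O(\kappa)$ and $(\psi_k^u)'=O(\kappa)$. Consider the arcs of radius $c_*\kappa$ around $0$ and around $\psi_k^u$. If $c_*$ is large enough, then outside the interiors of these arcs both $\psi_k$ and $\psi_k-\psi_k^u$ move in the direction of $F_k$, with speed at least $\kappa$. For small $\kappa$, the arcs are disjoint.

The first arc is therefore forward invariant. A phase outside the second arc never enters it and reaches the first arc in finite time.

**Step 2: the exceptional solutions form a null set.** Let $\delta\equiv0$ and fix a nonempty set $\mathcal U\subset\mathcal E$. Let $\mathcal B_{\mathcal U}\subset\mathcal D$ be the closed set of states from which, for all $t\ge0$, $\psi_k$ stays in the second arc for $k\in\mathcal U$ and in the first arc for $k\notin\mathcal U$.

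We use the coordinates $(\chi,x,\vartheta,\sigma)$. Here $\vartheta_k$ is the angle at the lower-numbered end of edge $k$, lifted to $\mathbb R$. We set $\sigma_k=\psi_k-\psi_k^u(x)$ for $k\in\mathcal U$ and $\sigma_k=\psi_k$ otherwise. The solutions under consideration remain in a convex region on which $|\sigma_k|\le c_*\kappa$.

In these coordinates, $F_k$ vanishes at $\sigma_k=0$ for every $x$, so its $x$-derivative is $O(\kappa)$. Its $\sigma_k$-derivative is at least $r$ for $k\in\mathcal U$ and negative otherwise. Since $\xi\le\kappa$, the terms $\lambda_{ik}\chi$ have Lipschitz constant $O(\kappa)$ in all variables except $\chi$. The functions $\nu$ and $h$ have Lipschitz constant $O(1)$, and they depend on $\vartheta$ only through the terms $\lambda_{ik}\chi$.

For two solutions in $\mathcal B_{\mathcal U}$, let $\Delta$ denote their difference and put

$$
\eta_1=|\Delta\sigma_{\mathcal U}|,\quad
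\eta_2=|\Delta\sigma_{\mathcal E\setminus\mathcal U}|+|\Delta x|,\quad
\eta_3=|\Delta\vartheta|,\quad
\eta_4=\|\Delta\chi\|,\quad
\eta=\sum_{j=1}^4\eta_j .
$$

Equations (4), (6) and (8) give, with fixed constants $c$ and $r$,

$$
\begin{aligned}
\eta_1'&\ge r\eta_1-c\kappa\eta-c\eta_4, &
\eta_2'&\le c\kappa\eta+c\eta_4,\\
\eta_3'&\le c(\eta_1+\eta_2+\eta_4)+c\kappa\eta_3, &
\varepsilon\eta_4'&\le-r\eta_4+c\kappa^2\eta .
\end{aligned}
$$

Put $c_1=8c/r$ and consider the cone

$$
\eta_1>0,\qquad \eta_2\le\eta_1,\qquad \eta_3\le c_1\eta_1,\qquad \eta_4\le\kappa\eta_1 .
$$

In the cone, $\eta\le(3+c_1)\eta_1$, so $\eta_1'\ge r\eta_1/2$ for small $\kappa$. On its three faces we have, respectively,

$$
\eta_2'<\frac r2\eta_1,\qquad \eta_3'<4c\eta_1=c_1\frac r2\eta_1,\qquad \eta_4'<0 .
$$

The cone is therefore forward invariant, and $\eta_1$ grows exponentially in it. This contradicts the bound $|\sigma_k|\le c_*\kappa$.

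It follows that two distinct points of $\mathcal B_{\mathcal U}$ cannot differ only in $\sigma_{\mathcal U}$. By Fubini's theorem, $\mathcal B_{\mathcal U}$ is a null set.

By Step 1, a solution that never enters $\mathcal L$ lies in some $\mathcal B_{\mathcal U}$ at some integer time. The vector field is locally Lipschitz, so each time-$T$ map has a locally Lipschitz inverse on its range. The exceptional initial states therefore form a countable union of null sets. ∎

### D. Closed-loop Stability and Convergence Analysis

Define the total error

$$
\mathsf e=|V-V^*|+\sum_i\Big|I_i-\bar I_i-a\sum_{k\in\mathcal E_i}\cos\theta_{ik}\Big|
+\sum_i\sum_{k\in\mathcal E_i}\big(|\hat R_{ik}-R_i|+|\hat L_{ik}-L_i|\big).
$$

**Theorem 1.** *Let Assumption 1 hold, and fix the design data of Section IV-A. There is $\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0]$, $a\in(0,1]$ and $p\in\mathcal P$, the closed loop (1)–(4) has the following properties.*

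*(i) If $\delta\equiv0$, the torus $\mathcal T$ is exponentially stable and attracts almost every initial state of the plant and the controllers. Along these solutions, $\mathsf e(t)\to0$ exponentially, with rate at least $r\kappa^4a$. In particular, Objectives 1 and 2 hold.*

*(ii) If a solution starts in the neighborhood $\mathcal L$ of $\mathcal T$ and $\delta(t)\le\delta_0\kappa$ for all $t$, then it remains in $\mathcal L$ and*

$$
\limsup_{t\to\infty}\mathsf e\le\frac c\kappa\limsup_{t\to\infty}\Big(\frac{|d|}a+|f|\Big).
$$

*Proof.* By Proposition 4, it suffices to study solutions in $\mathcal L$.

**Step 1: the locked phases produce a consensus term.** Put

$$
\psi_k^*=\frac{\kappa(x_i-x_l)}{P_k},\qquad q=|\psi-\psi^*|,\qquad b_{il}=\frac{\varphi_i}{n_i(\varphi_i+\varphi_l)} .
$$

The weights $b_{il}$ lie in a fixed interval $[b_0,1]$ with $b_0>0$. Let $x_{(1)}\le\dots\le x_{(n)}$ be the sorted entries of $x$. Following the ordering technique of [14], define

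$$
D=\sum_{j<n}\Lambda^{-j}\big(x_{(n)}-x_{(j)}\big),\qquad \Lambda=2/b_0 .
$$

This function is equivalent to the spread $x_{(n)}-x_{(1)}$. Set $s=\xi+q+D+|m|$.

On $\mathcal L$ we have $|\psi|\le q+c\kappa D$ and $|\psi|^2\le c\kappa(q+\kappa D)$. Expanding (7) gives

$$
h_i=e_0+B(x_i)+\kappa\sum_{l:\{i,l\}\in\mathcal E}b_{il}(x_i-x_l)+O(q+\xi+\kappa^2D).\tag{10}
$$

Since $B(\alpha)=0$, we also have $|h|\le cs$ and $|\nu|\le c(s+\delta)$.

**Step 2: differential inequalities.** We claim that

$$
\begin{aligned}
\dot\xi&\le-r\xi+c\kappa^2s+c\delta, &\qquad&\text{(11a)}\\
q'&\le-rq+c\xi+c\kappa^2s+c\delta, &&\text{(11b)}\\
D'&\le\kappa\big[-r\kappa D+c(q+\xi)\big], &&\text{(11c)}\\
|m|'&\le\kappa\big[-r|m|+c(D+q+\xi)\big]. &&\text{(11d)}
\end{aligned}
$$

Inequality (11a) follows from (9). For (11b), equation (8) gives

$$
\psi_k'=-P_k(\psi_k-\psi_k^*)+O(|\psi|^2+\xi+\delta),
$$

while $|(\psi^*)'|\le c\kappa|x'|\le c\kappa^2s$. The resulting term $O(\kappa q)$ is absorbed into $-rq$.

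For (11c), note that at almost every time $D$ can be differentiated using any permutation that sorts $x$. Insert $x'=-\kappa h$ and use (10). The common term $e_0$ cancels, and the terms in $B$ contribute a nonpositive amount because $B$ is nondecreasing.

Consider an edge joining ranks $j<j'$, with gap $g=x_{(j')}-x_{(j)}$. If $j'<n$, its contribution is at most

$$
\kappa^2g\big(-b_0\Lambda^{-j}+\Lambda^{-j'}\big)\le-\tfrac12\kappa^2b_0\Lambda^{-j}g .
$$

If $j'=n$, its contribution is at most $-\kappa^2b_0\Lambda^{-j}g$. Because $\mathcal G$ is connected, the gaps of all edges sum to at least $x_{(n)}-x_{(1)}$. Absorbing the remainder $O(\kappa^3D)$ proves (11c).

For (11d), average (10) with the weights $1/(w_i\Sigma_w)$. This yields

$$
m'=-\kappa\Big[\frac{\Sigma_w}Ym+B(\alpha+m)+O(D+q+\xi)\Big],
$$

and $mB(\alpha+m)\ge0$.

**Step 3: a Lyapunov function.** Fix $c$ and $r$ so that all of (11) holds, and put

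$$
c_2=\frac{4c}r,\qquad c_3=\frac{2c(1+c_2)}r,\qquad c_4=\frac{2c(1+c_3)}r,
$$

$$
S=\max\Big\{\frac\xi\kappa,\ \frac q{c_2\kappa},\ \frac D{c_3},\ \frac{|m|}{c_4}\Big\}.
$$

If $\kappa(1+c_2)\le1$, then $s\le(1+c_3+c_4)S$. Choose $\kappa$ and a constant $\delta_1>0$ so small that $\delta\le\delta_1\kappa S$ implies

$$
c\kappa^2s+c\delta\le\min\{r/2,\,c\}\,\kappa S .
$$

Under this condition on $\delta$, whichever entry attains the maximum in $S$ satisfies the corresponding inequality

$$
\dot\xi\le-\frac r2\xi,\qquad q'\le-\frac r2q,\qquad D'\le-\frac r2\kappa^2D,\qquad |m|'\le-\frac r2\kappa|m| .
$$

Since $\varepsilon=\kappa^2a$, we conclude that

$$
\dot S\le-\frac r2\kappa^4a\,S\qquad\text{whenever }S\ge\frac{\delta}{\delta_1\kappa}.\tag{12}
$$

For fixed $a$ and $\kappa$, the function $S$ is equivalent to the distance from $\mathcal T$. Moreover, (3) and (5) give $\mathsf e\le c(S+\delta)$. Thus (12) proves (ii) and the stability and convergence claims in (i).

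Finally, when $\delta\equiv0$, $\nu$ decays exponentially, so $\theta_{ik}-\bar\omega_kt$ converges. Hence $I_i-\bar I_i$ converges to a sum of $n_i$ sinusoids of amplitude $a$, which is Objective 2. ∎

**Remark 1 (Optimal order).** Fix $\kappa$, which does not depend on $a$. The relative ripple satisfies $\mu\le ca$, so Theorem 1(ii) bounds the local gain from $d$ to $V-V^*$ by a constant times $1/\mu$. For $p$ in the interior of $\mathcal P$, Proposition 1 shows that no controller measuring only currents can achieve a gain below $1/\mu$ on all nearby plants. This includes centralized controllers. Communication between the sources therefore cannot improve the order of this trade-off.

## V. Extensions

### A. Vanishing Tones

**Corollary 1.** *Let Assumption 1 hold, let $d=0$ and $f=0$, and let $\kappa$ be sufficiently small. Suppose that DGU $i$ replaces $a$ by $a_i(t)=(t+t_i)^{-1/2}$ and $\varepsilon$ by $\kappa^2a_i(t)$, where the clock offsets $t_i\ge1$ are arbitrary. Then, from almost every initial state,*

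$$
V\to V^*,\qquad I_i\to\bar I_i,\qquad \hat R_{ik}\to R_i .
$$

*Proof.* Put $a=a_1(t)$, $\varepsilon=\kappa^2a$ and $\tau=\int_0^t\varepsilon$, and note that $\tau\to\infty$. Define $y^0$ with $\omega_k$ in place of $\bar\omega_k$ and with amplitude $a_i$ for the tones of DGU $i$. In particular,

$$
V_k=Z_k\big(a_ie^{\mathrm j\theta_{ik}}+a_le^{\mathrm j\theta_{lk}}\big).
$$

Set $\nu_{ik}=(a_i/a)(\hat e_{ik}-\kappa x_i)$.

Both $a_i/a-1$ and $\dot a_i/a$ are $O(1/t)$, with constants that now depend on the offsets. Equation (6) acquires an additional term of size $O(1/t)(1+\xi)$, so every solution still enters $\mathcal D$. On $\mathcal D$, equations (6)–(8) and $x'=-\kappa h$ hold up to additive terms that tend to zero uniformly, together with their Lipschitz constants.

The strict inequalities in the proof of Proposition 4 have margins independent of $t$. They therefore hold after some time that is the same for all solutions. Applying that proof at each later integer time shows that almost every solution enters $\mathcal L$ and stays there.

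The proof of (11) used the bound $|\nu|\le c(s+\delta)$ only for the term $\varepsilon G\nu$, which now tends to zero. Hence (11) holds with $\delta=0$ and with an additional $o(1)$ on each right side. For every $S_0>0$, it follows that eventually $S'\le-r\kappa^2S/4$ whenever $S\ge S_0$. Thus $S\to0$, and the claims follow because $a_i\to0$. ∎

These are both objectives of [1] in their original form. By Proposition 1, this stronger form of convergence cannot be robust to vanishing disturbances.

### B. Constant Power Loads

We now let $I_L$ be any function that is $C^2$ near $V^*$ and satisfies $I_L(V^*)>0$. Write $Y=I_L'(V^*)$. This includes constant current loads, for which $Y=0$, and constant power loads, for which $Y<0$.

Take $\mathcal G$ complete, and exchange the roles of $x_i$ and $v_i$ by replacing their equations with

$$
\dot x_i=\gamma w_iz_i,\qquad
\dot v_i=-\varepsilon\kappa\sum_{l\ne i}\beta_{il}\,\hat e_{i,\{i,l\}},\qquad
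\beta_{il}=\frac{\beta_i}{w_l}\Big(\frac1{w_i}+\frac1{w_l}\Big).\tag{13}
$$

The constant $\beta_i>0$ is chosen so that $\sum_{l\ne i}\beta_{il}=1$. The rest of the controller is unchanged, and any $M>0$ may be used. Put $\Gamma=\sum_i1/R_i$.

**Theorem 2.** *Let $d=0$ and $f=0$. Let $(L,R,C,Y,\alpha)$ range over a compact set, with $L_i,R_i,C,\alpha>0$. Suppose that, throughout this set, the linearization of (1) at $V^*$ with $u$ frozen is Hurwitz and $\omega_k^2C^2>|Y|\Gamma$ for all $k$.*

*Then, for every sufficiently small $\gamma$, there is $\kappa_0>0$ such that the following holds for all $\kappa\in(0,\kappa_0]$ and $a\in(0,1]$. The closed loop with (13) has a locally exponentially stable invariant torus on which the identities of Proposition 3 hold.*

*Proof.* **Step 1: the fast subsystem.** The fast state is now $y=(I,V,\varphi,\zeta)$. Let $A$ be its homogeneous matrix with the load linearized, first with $\Omega_{ik}=\omega_k$. At $\gamma=0$, its spectrum consists of the stable plant eigenvalues and the semisimple eigenvalues $0$ and $\pm\mathrm j\omega_k$.

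First-order perturbation theory for semisimple eigenvalues [15, Ch. II] moves the latter to $-\gamma+o(\gamma)$ and to $\mathrm j\omega_k-\gamma\lambda/2+o(\gamma)$ and its conjugate. Here $\lambda$ ranges over the eigenvalues of the inverse of

$$
\operatorname{diag}(R_i+\mathrm j\omega_kL_i)+\frac{\mathbf 1\mathbf 1^\top}{Y+\mathrm j\omega_kC}.
$$

The Hermitian part of this matrix is positive definite, because $|Y|\Gamma/(Y^2+\omega_k^2C^2)<1$. Hence $\operatorname{Re}\lambda>0$, and $A$ is Hurwitz for small $\gamma$, uniformly on the compact set. Fix such a $\gamma$. For small $\kappa$, the same holds with $\bar\omega_k$ in place of $\omega_k$.

**Step 2: the slow subsystem.** The characteristic polynomial of the Hurwitz plant is positive at zero, which gives $Y+\Gamma>0$. Decompose

$$
v_i-V^*-R_i\bar I_i=m+\tilde v_i,\qquad \sum_i\frac{\tilde v_i}{R_i}=0,
$$

and set $D^2=\sum_i\tilde v_i^2/R_i$. These definitions replace the earlier $m$ and $D$. The DC solution of the linearized network is

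$$
e_0=\frac{\Gamma m}{Y+\Gamma},\qquad \varphi_i^0=\bar I_i+\frac{\tilde v_i+m-e_0}{R_i}.
$$

Define $y^0$ by (5) with these values and with $\varphi=\varphi^0$, and define $\chi$ and $\xi$ as before. The set $\{\chi=0,\psi=0,m=0,D=0\}$ is invariant and has the stated properties, since $V\equiv V^*$ on it.

Define $\psi^*$ and $q$ using $x_i^0=w_i\varphi_i^0$ and the value of $P_k$ on this torus. Put $s=\xi+q+D+|m|$. We first omit terms of order $s^2$, whose constants may depend on $a$ and $\kappa$. These include the nonlinear remainder of the load.

Inequalities (11a) and (11b) follow as before. The choice of $\beta_{il}$ gives

$$
\sum_{l\ne i}\beta_{il}\hat e_{i,\{i,l\}}
=e_0+\kappa\frac{\beta_i}{w_i}\sum_l\frac{x_i^0-x_l^0}{w_l}+O(q+\xi).
$$

Since $\sum_l(\varphi_l^0-\bar I_l)=Ye_0$, the right side equals

$$
e_0+\kappa\beta_i\Sigma_w\frac{\tilde v_i}{R_i}+O(\kappa|m|+q+\xi).
$$

Now use $DD'=\sum_i\tilde v_iv_i'/R_i$, in which $e_0$ cancels, and $m'=\Gamma^{-1}\sum_iv_i'/R_i$. We obtain

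$$
D'\le\kappa\big[-r\kappa D+c(\kappa|m|+q+\xi)\big],\qquad
|m|'\le\kappa\big[-r|m|+c(\kappa D+q+\xi)\big].
$$

**Step 3: stability.** Put $c_2=4c/r$, $c_3=2c(2+c_2)/r$ and $c_4=2c(1+c_2+c_3)/r$, and let

$$
S=\max\Big\{\frac\xi\kappa,\ \frac q{c_2\kappa},\ \frac D{c_3},\ \frac{|m|}{c_4\kappa}\Big\}.
$$

For small $\kappa$, with $c_4\kappa\le1$, the same four cases as in Theorem 1 give $\dot S\le-r\kappa^4aS/2$. Restoring the omitted terms adds a fixed multiple of $S^2$, which is dominated near the torus. ∎

## VI. Conclusions

For the single-bus model of [1] with known parameter bounds, exact voltage regulation and exact mean current sharing need neither a bus sensor nor communication links. Small currents circulating between the sources can replace both, with convergence from almost every initial state. Without a bus sensor, some persistent ripple is necessary for robustness, and the proposed controller achieves the best possible order of local disturbance gain for a given ripple.

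The results are analytical and have not been tested experimentally. As in [1], the converters are ideal, unconstrained voltage sources. The proof requires slow adaptation, and Theorem 1(ii) tolerates only oscillator errors that are small on that time scale. The result for constant power loads is local.

The set of sources is also fixed, and part of this restriction is unavoidable. If two disjoint groups each hold their own bus at $V\equiv V^*$, joining the buses changes no measured signal, however unequal the two loads are. No family of communication-free controllers can therefore be exact for both groups separately and also restore sharing for their union from every initial state. Which patterns of connection and disconnection can be supported remains open.
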